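# A Square-Root Lower Bound for Randomized Newton-Like Methods for Semidefinite Systems of Equalities and Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear systems a Newton-like method must solve in order to solve a semidefinite complementarity system of order $n$, given by a symmetric positive definite operator with condition number at most $\kappa$. The method may be randomized and may compute without limit. It sees the operator only through exact solutions of Newton systems, whose symmetric weights it chooses freely. We prove that $\min\{\sqrt\kappa,\sqrt n\}$ such systems are necessary, up to a power of $\ln n$, even for relative error $1/20$. Known upper bounds match this up to logarithmic factors. Thus, in this model and for $\kappa\ge n$, no smoothing function, line search or randomization lowers the exponent in the $\sqrt n$ bound of interior point methods.

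**AMS subject classifications:** 65K05, 90C22, 90C33, 90C60

**Key words:** Systems of equalities and inequalities, semidefinite complementarity, smoothing Newton method, randomized method, oracle complexity.

## 1. Introduction

In this paper, we study the cost of solving the system of equalities and matrix inequalities
$$
S=HX-Q,\qquad \langle X,S\rangle=0,\qquad X\succeq0,\qquad S\succeq0. \tag{1.1}
$$
Here $X,S,Q$ lie in the space $\mathbb S$ of real symmetric $n\times n$ matrices, and $H$ is a symmetric operator on $\mathbb S$ with
$$
\kappa^{-1/2}\,\mathrm{Id}\preceq H\preceq\kappa^{1/2}\,\mathrm{Id}. \tag{1.2}
$$
The unique solution $X^*$ minimizes $\frac12\langle X,HX\rangle-\langle Q,X\rangle$ over $X\succeq0$.

Yang, Chen and Tong [1] treat scalar inequalities by rewriting them with the max function, smoothing it as in [2], and applying the Newton scheme of [3]. Their motivation is that equations are cheaper than optimization problems: one iteration costs a linear system and a line search. The same approach is well established for matrix inequalities [4, 5]. Its analysis is mainly asymptotic, and it leaves open how many linear systems the inequalities must cost in total.

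System (1.1) is equivalent to $X=\max\{0,X-HX+Q\}$, where the max function acts on eigenvalues. Whether or not this function is smoothed, the Newton equation has the form
$$
(\mathrm{Id}-B)\Delta+BH\Delta=R,\qquad 0\preceq B\preceq\mathrm{Id}, \tag{1.3}
$$
with $B$ a symmetric operator. This equation always has a unique solution.

**Definition 1.1.** A *query* is a pair $(B,R)$ as in (1.3), and its answer is the exact pair $(\Delta,H\Delta)$. A *Newton-like method* receives $n,\kappa,Q$, makes queries and outputs $\hat X\in\mathbb S$. Its queries and output are arbitrary measurable functions of the input, the earlier answers and a random seed.

One query computes $HR$, or $(H+W)^{-1}R$ for any symmetric $W\succeq0$. The definition therefore covers smoothing and semismooth Newton methods based on the max function, barrier methods, primal-dual methods with symmetric scaling, splitting methods and gradient methods. Line searches and searches over the span of earlier answers are free.

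Interior point methods need $\mathcal O(\sqrt n)$ Newton steps up to a logarithmic factor [6, 7], and accelerated gradient methods need $\mathcal O(\sqrt\kappa)$ products up to such a factor [8]. A polynomial iteration bound for a smoothing Newton method over symmetric cones was obtained recently in [9]. The lower bounds for Newton-type methods in [10–12] concern particular families of interior point methods. The oracle lower bounds in [13–17] apply to arbitrary algorithms, but allow gradients, Euclidean proximal steps or matrix-vector products, rather than solves with freely chosen weights. We know of no published bound of order $\sqrt n$ for randomized methods with such solves.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $\kappa\ge1$ and*
$$
1\le T\le c\min\left\{\frac{\sqrt\kappa}{\ln^4n},\ \frac{\sqrt n}{\ln^9n}\right\}.
$$
*Then there is a distribution on systems (1.1) with (1.2) and $\|Q\|=1$ such that every Newton-like method making at most $T$ queries satisfies*
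$$
\|\hat X-X^*\|\ge\max\{1,\|X^*\|/20\}
$$
*with probability at least $1-1/n$.*

**Corollary 1.1.** *For $0<\varepsilon<1$, let $T^*$ be the least number of queries with which a Newton-like method achieves $\|\hat X-X^*\|\le\varepsilon\|Q\|$, with probability at least $2/3$, on every system (1.1)–(1.2). Then, with absolute constants $c,C>0$,*
$$
c\,\frac{\min\{\sqrt\kappa,\sqrt n\}}{\ln^9n}-1\le T^*\le C\min\{\sqrt\kappa,\sqrt n\}\ln\frac{n\kappa}{\varepsilon}.
$$

The proof hides a chain of rank-two matrices $f_1,\dots,f_k$ in a random operator. The operator leads from $|f_j|$ to $f_{j+1}$. However, a linear operator chosen without knowledge of $f_j$ sends $f_j$ to a matrix almost orthogonal to $|f_j|$, so a Newton system cannot travel along the chain.

Chain constructions come from [8, 13], and hiding them by random rotations is as in [14]. Our change of measure is in the spirit of [15]. The weakness of a low-rank signal below the spectral threshold is familiar from spiked random matrices [18].

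Section 2 constructs the hard systems. Section 3 shows that their Newton equations can be solved accurately while revealing only a few links of the chain. Section 4 passes to exact solves and proves the main results, and Section 5 concludes.

We write $\|\cdot\|$ for the Frobenius norm on $\mathbb S$ and for the induced operator norm, $\|\cdot\|_2$ for the spectral norm of a matrix, and $\Pi_E$ for the orthogonal projector onto $E$. The traceless matrices form a subspace $\mathbb T$ of dimension $N=n(n+1)/2-1$. The letters $c,C$ denote absolute positive constants, and $n$ is assumed large.

## 2. The hard systems and their properties

Put
$$
L=\ln n,\qquad \theta=n/L^5,\qquad \Theta=n/L^3,\qquad \sigma=1/(3L).
$$
Let $k\le\sqrt n/L^5$ be a sufficiently large power of two. Draw a uniformly random orthonormal family $u_1,v_1,\dots,u_k,v_k$ in $\mathbb R^n$. We call $\xi_j=(u_j,v_j)$ the $j$-th *link* and set
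$$
f_j=\frac{u_ju_j^T-v_jv_j^T}{\sqrt2},\qquad p_j=|f_j|=\frac{u_ju_j^T+v_jv_j^T}{\sqrt2},\qquad g_j=p_j-\frac{\sqrt2}{n}I. \tag{2.1}
$$
Let $F:\mathbb R^{2k}\to\mathbb T$ have the columns $f_j,g_j$. Its Gram matrix is deterministic:
$$
\langle f_i,f_j\rangle=\delta_{ij},\qquad \langle f_i,g_j\rangle=0,\qquad \langle g_i,g_j\rangle=\delta_{ij}-2/n .
$$
With $n_j=n-2j+2$ and $\alpha_j=(1-2/n_j)^{1/2}$, orthonormalizing the $g_j$ gives
$$
e_j=\frac1{\alpha_j}\Big(g_j+\frac2{n_j}\sum_{i<j}g_i\Big). \tag{2.2}
$$

We define a symmetric operator $M$ with the $J=2\log_2k+1\le1.5L$ eigenvalues $1/k,2/k,4/k,\dots,k$. It fixes $I$, $f_1$ and $e_k$, and for $j<k$,
$$
M(e_j+f_{j+1})=k^{-1}(e_j+f_{j+1}),\qquad M(e_j-f_{j+1})=k(e_j-f_{j+1}). \tag{2.3}
$$
On the rest of $\mathbb T$, the $J$ eigenvalues have fixed multiplicities, as equal as possible, and uniformly random eigenspaces.

Equivalently, fix one realization $(F^\circ,\Lambda)$ of $(F,M|_{\mathbb T})$. Then $M|_{\mathbb T}=U\Lambda U^T$, where $U$ is uniform among the orthogonal operators on $\mathbb T$ with $UF^\circ=F$. Let $P_1,\dots,P_J$ be the spectral projectors of $\Lambda$. Finally, take $Q=f_1$.

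**Lemma 2.1.** *The solution $X_M$ of (1.1) with $H=M$ satisfies $\|X_M\|\le\sqrt{k/2}$ and $\langle X_M,f_j\rangle\ge1/16$ for all $j$.*

*Proof.* Let $O=(\mathrm{Id}-M)(\mathrm{Id}+M)^{-1}$ and $\gamma=(k-1)/(k+1)$. Then $Oe_j=\gamma f_{j+1}$ for $j<k$, and $O$ annihilates $I,f_1,e_k$. With $Z=X-S$, system (1.1) becomes
$$
Z=f_1+O|Z|,\qquad X=\max\{0,Z\}.
$$
The map $Z\mapsto f_1+O|Z|$ is a contraction. It sends $\sum_j z_jf_j$ to $\sum_j z'_jf_j$, where
$$
z_1'=1,\qquad z'_{j+1}=\gamma\Big(\alpha_j|z_j|-\frac{2}{n_j\alpha_j}\sum_{i>j}|z_i|\Big).
$$
It preserves the box $\max_j|z_j|\le1$, so the fixed point lies in this box. At the fixed point, $z_{j+1}\ge\gamma|z_j|-3k/n$. Hence
$$
z_j\ge\gamma^{k-1}-3k^2/n\ge e^{-2}-o(1)\ge1/8 .
$$
Thus $X_M=\sum_j z_ju_ju_j^T/\sqrt2$, and both claims follow. □

The next lemma describes a link about which only weak information is available.

**Lemma 2.2.** *Let $(u,v)$ be a uniform orthonormal pair in a subspace $\mathcal V\subset\mathbb R^n$ of dimension $d\ge n-2k$, and define $f,g$ by (2.1). Let $Y_1,Y_2\in\mathbb T$ satisfy*
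$$
\|Y_i\|\le n\sqrt\Theta,\qquad \|Y_i\|_2\le C\sqrt{n\Theta}. \tag{2.4}
$$
*Let $\mu_Y$ be the law of $(u,v)$ reweighted in proportion to $\exp(\langle Y_1,f\rangle+\langle Y_2,g\rangle)$. Under $\mu_Y$:*

*(i) $\|\mathbb Ef-2d^{-2}Y_1\|+\|\mathbb Eg-2d^{-2}Y_2\|=\mathcal O(n^{-1/2}L^{-3})$.*

*(ii) For every subspace $E\subset\mathbb T$ and every $s\ge1$, with probability at least $1-e^{-s}$,*
$$
\|\Pi_E(f-\mathbb Ef)\|+\|\Pi_E(g-\mathbb Eg)\|\le C(\dim E+s)/n .
$$

*Proof.* The exponent is $h=u^TB_1u+v^TB_2v$, where $B_1,B_2$ are the compressions of $(Y_2\pm Y_1)/\sqrt2$ to $\mathcal V$. With $\beta=L^{-3/2}$ we have $\|B_i\|_2=\mathcal O(\beta n)$.

Regard $u,v$ as two columns of an element of $SO(d)$, with the metric in which the elementary rotation generators are orthonormal. The Ricci curvature is $(d-2)/2$, and the Hessian of $h$ is $\mathcal O(\beta n)$. The Bakry–Émery criterion [19] therefore gives a logarithmic Sobolev inequality with constant $C/n$. By [20], this implies
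$$
\|\psi-\mathbb E\psi\|_{L^q}\le C\sqrt{q/n}\,\big\||\nabla\psi|\big\|_{L^q},\qquad q\ge2. \tag{2.5}
$$

Let $A$ be symmetric with $\|A\|=1$. The measure is even in $u$ and in $v$. Applying (2.5) to linear functions gives $\mathbb E|Au|^2\le C/n$. Applying it to $|Au|$ gives $\||Au|\|_{L^q}\le C\sqrt{q/n}$. A third application gives
$$
\|u^TAu-\mathbb Eu^TAu\|_{L^q}+\|v^TAu\|_{L^q}\le Cq/n . \tag{2.6}
$$
The same holds with $u,v$ interchanged. These moment bounds give exponential tails at scale $1/n$, and a $\frac12$-net of the unit sphere of $E$ proves (ii).

Now let $A$ also be supported on $\mathcal V$ and traceless. Then $u^TAu$ is an eigenfunction of the Laplacian with eigenvalue $-2d$. Integration by parts against $e^h$ yields
$$
\mathbb E\,u^TAu=\frac2d\,\mathbb E\big[u^TAB_1u-(u^TAu)(u^TB_1u)-(v^TAu)(u^TB_2v)\big].
$$
Write $D=\mathbb Euu^T-\Pi_{\mathcal V}/d$. By (2.6),
$$
\langle A,D\rangle=2d^{-2}\langle A,B_1\rangle+\mathcal O\big(\beta(\|D\|+1/n)\big).
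$$
Taking the supremum over $A$ gives $\|D\|=\mathcal O(\sqrt\Theta/n)$. Consequently $D$ equals $2d^{-2}$ times the traceless part of $B_1$ on $\mathcal V$, up to $\mathcal O(n^{-1/2}L^{-3})$. The same argument applies to $v$ and $B_2$.

Finally, $Y_i$ differs from its traceless compression to $\mathcal V$ by $\mathcal O(\sqrt k\,\|Y_i\|_2)$, and $\|\Pi_{\mathcal V}/d-I/n\|=\mathcal O(\sqrt k/n)$. Both corrections contribute $\mathcal O(n^{-3/4})$ to (i). □

## 3. Simulation of Newton-like methods

We describe a process in which a *player*, who knows $F^\circ$ and $\Lambda$, learns about $M$ during at most $k/2$ rounds. Fix $\delta=n^{-C_0}$, where the absolute constant $C_0\ge4$ is chosen in Section 4. Let $[\,\cdot\,]$ round each coordinate down to a multiple of $\delta$, and put
$$
\ell_j(a)=(\langle a,f_j\rangle,\langle a,g_j\rangle)\in\mathbb R^2 .
$$
The process builds two orthonormal lists in $\mathbb T$: the *directions* $a$ and their *partners* $b$.

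**Algorithm 3.1.** (Disclosure process)

**Step 0:** Start with empty lists, tell the player $\xi_1$, and set $t:=1$.

**Step 1:** The player chooses a unit direction $a$, called a *probe*, orthogonal to all earlier directions and to $f_i,g_i$ for $i\le t$. Abort if $N\sum_{\text{probes}}|\ell_j(a)|^2>\theta$ for some $j$.

**Step 2:** The player receives a partner $b$, uniform among the unit vectors that are orthogonal to all earlier partners and satisfy $[F^{\circ T}b]=[F^Ta]$. Abort if $\|P_ib\|^2<1/(2J)$ for some $i$.

**Step 3:** The player completes $b$ to an orthonormal basis of $\mathrm{span}\{P_1b,\dots,P_Jb\}$. For each of the $J-1$ new partners $b'$ in turn, the player receives a direction $a'$, called a *reply*. It is uniform among the unit vectors that are orthogonal to all earlier directions and satisfy $[F^Ta']=[F^{\circ T}b']$.

**Step 4:** Tell the player $\xi_{t+1}$, set $t:=t+1$, and go to Step 1.

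After each round the partners span a $\Lambda$-invariant subspace, so Step 3 keeps them orthonormal. There are at most $m:=kJ/2\le\sqrt n/L^4$ directions. Let $\mathbf A$ be the list of the columns of $F$ followed by the directions. Let $\mathbf B$ be the list of the columns of $F^\circ$ followed by the partners.

**Remark 3.1.** We couple the process with $U$ as follows. In Step 2, let $\hat a$ be the normalized component of $a$ orthogonal to the earlier list $\mathbf A$. Draw the component $b_\parallel\in\mathrm{span}\,\mathbf B$ of $b$ from its marginal law, using fresh randomness, and put
$$
b=b_\parallel+(1-\|b_\parallel\|^2)^{1/2}\,U^T\hat a .
$$
Replies are generated in the same way, with the lists interchanged and $U$ in place of $U^T$.

By induction, $U$ maps the Gram–Schmidt basis of $\mathbf B$ to that of $\mathbf A$. Given all links and the history, it is a uniform isometry between their orthogonal complements. Hence $U^T\hat a$ is uniform, and the draws have the laws stated in Algorithm 3.1.

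**Lemma 3.1.** *As long as the process has not aborted, the following hold.*

*(i) For every $j$, $N\sum_{\text{replies}}|\ell_j(a')|^2\le\Theta/2$. Moreover, $\sum_{\text{directions}}|F^Ta|^2\le n^{-1/2}$.*

*(ii) The Frobenius norm of $U\mathbf B-\mathbf A$ is $\mathcal O(n\delta)$.*

*(iii) Given $w\in\mathbb S$ and a function $\varphi$ with $|\varphi|\le1$ on the spectrum of $M$, the player can compute $\varphi(M)w$ in one round, with error $\mathcal O(n\delta)\|w\|$.*

*Proof.* (i) Let $h$ be a column of $F^\circ$. In one round,
$$
\sum_{b'}\langle b',h\rangle^2\le\sum_i\frac{\langle P_ib,h\rangle^2}{\|P_ib\|^2}\le2J\sum_i\langle b,P_ih\rangle^2 .
$$
By (2.2) and (2.3), at most three of the $P_ih$ are nonzero. Each is a combination of columns of $F^\circ$ whose coefficients have absolute sum $\mathcal O(1)$. Summing over the rounds and using the test in Step 1 bounds the first sum in (i) by $CJ\theta+o(1)\le\Theta/2$. The second sum is at most $k\Theta/N$.

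These bounds hold for every possible draw. Both lists therefore have Gram matrices within $\mathcal O(n^{-1/4})$ of the identity, and the sets sampled in Steps 2 and 3 have positive measure.

(ii) The two Gram matrices differ by at most $n\delta$ in Frobenius norm. Cholesky factorization is Lipschitz in this norm on matrices with spectrum in $[1/2,2]$. The claim follows from Remark 3.1.

(iii) Since $MI=I$, we may assume $w\in\mathbb T$. Choose the probe so that $w$ is a combination of the directions and of $f_i,g_i$ for $i\le t$. Form the same combination from $\mathbf B$ and apply $\varphi(\Lambda)$. After the round, the result is a combination of the partners and of the columns of $F^\circ$ belonging to the first $t+1$ links. Return the same combination from $\mathbf A$. Part (ii) bounds the error. □

We next show that the undisclosed links stay hidden. It is essential here that probes are orthogonal to replies: this prevents the weak signal in the replies from being amplified.

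**Lemma 3.2.** *Suppose that at the start of each round the player also names a matrix $\hat X$ and at most two subspaces $Z\subset\mathbb T$, each of dimension at least $\sigma N$. With probability at least $1-\exp(-n^{1/3})$, the process never aborts, and in every round $t$ the following hold for all $j>t$.*

*(i) $|\ell_j(w)|\le\|w\|/\sqrt n$ for $w=\hat X$, and for $w=\Pi_Zf_i$ and $w=\Pi_Zg_i$ with $i\ne j$.*

*(ii) Both eigenvalues of the Gram matrix of $\Pi_Zf_j,\Pi_Zg_j$ are at least $\sigma/2$.*

*Proof.* In Step 2, $\|b_\parallel\|=o(1)$. The remaining component is uniform in an invariant subspace in which every eigenspace has relative dimension at least $0.9/J$. So Step 2 aborts with probability at most $e^{-n}$ in each round.

Fix $t<j$, and condition on the player's seed and on all links other than $\xi_j$. Then $\xi_j$ is a uniform pair in a subspace $\mathcal V$ of dimension $n-2k+2$. The *record* consists of the directions and partners of the first $t-1$ rounds. It determines the player's choices at the start of round $t$.

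We bound the probability that round $t$ is reached and that link $j$ violates (i), (ii) or the test in Step 1. Links with $j\le t$ cannot cause a new violation of that test, since the probe is orthogonal to them.

*Labels.* Write a reply as $a=a_\parallel+\rho\hat a$. Here $a_\parallel$ lies in the span of the earlier directions and of $f_i,g_i$ for $i\ne j$, the unit vector $\hat a$ is orthogonal to that span, and $\rho\ge0$. The vectors $\hat a$ of different replies are orthonormal.

By Lemma 3.1(i), $\sum\|a_\parallel\|^2=\mathcal O(n^{-1/2})$. After projection off the earlier directions, the inner products of $f_j$ or $g_j$ with the columns of the other links form a vector of length
$$
\mathcal O(\sqrt k/n+\sqrt k\,\Theta/N)=\mathcal O(\sqrt k/n).
$$
Hence $|\ell_j(a_\parallel)|=\mathcal O(1/n)$. Also, the projections of $f_j,g_j$ onto the space in which $\hat a$ ranges have a Gram matrix within $\mathcal O(1/n)$ of the identity.

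Put $\nu=\sqrt N\,\ell_j(\hat a)$, and let $y\in n^{-1}\mathbb Z^2$ be nearest to $\nu$. The preceding estimates give $\sum_{\text{replies}}|y|^2\le\Theta$. The *label* of the run consists of $[\ell_j(a)]$ for each probe in the record and of $y$ for each reply. There are at most $\delta^{-3m}$ labels.

*A reference process.* Fix a label. Run the process with the label's values in place of $[\ell_j(a)]$ in Step 2, and omit the condition on link $j$ in Steps 1 and 3. Stop if a step is undefined. The record is now independent of $\xi_j$, and each $\hat a$ is conditionally uniform on a sphere in dimension $d'\ge N-m-2k$. Call the joint law of $\xi_j$ and the record $\mathbb P_0$.

A true reply is a reference reply conditioned on $\ell_j(a)$ lying in a given square of side $\delta$. Suppose the run has not aborted and has the fixed label. Then this condition confines $\ell_j(\hat a)$ to a square of side at least $\delta$, within $\mathcal O(n^{-2})$ of $y/\sqrt N$. This holds for all admissible $a_\parallel$, because they differ by $\mathcal O(\delta\sqrt k)$.

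A two-dimensional orthogonal projection of $\hat a$ has density
$$
\frac{d'-2}{2\pi}(1-|x|^2)^{(d'-4)/2}.
$$
Since $|y|^2\le n$, the conditioning event has probability at least $c\delta^2e^{-|y|^2/2}$. Also $|y\cdot\nu-|y|^2|\le1$. So the true law, restricted to runs that reach round $t$ with this label, has density with respect to $\mathbb P_0$ bounded by each of
$$
\delta^{-3m}e^{\Theta/2}\qquad\text{and}\qquad \delta^{-3m}\prod_{\text{replies}}\exp\big(y\cdot\nu-|y|^2/2-1\big). \tag{3.1}
$$

*Use of the first bound.* An event of probability at most $p$ under every $\mathbb P_0$ has true probability at most $e^{\Theta}p$.

The traceless symmetric matrices on $\mathcal V$ form an irreducible representation of its orthogonal group. Thus $f_j$ is isotropic in that space, and so is $g_j$, up to a fixed vector of length $\mathcal O(\sqrt k/n)$. Interchanging $u_j,v_j$ changes the sign of $f_j$ and fixes $g_j$. Under $\mathbb P_0$, the Gram matrix in (ii) therefore has conditional mean $(\dim Z/N)I_2+\mathcal O(k/n)$.

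Its entries are $\mathcal O(1)$-Lipschitz in $\xi_j$. By concentration on the orthogonal group, (ii) fails with $\mathbb P_0$-probability at most $Ce^{-cn\sigma^2}$. Since $\Theta=o(n\sigma^2)$, the same bound, with a smaller $c$, holds for the true law.

Next define
$$
Y_i=\sqrt N\sum_{\text{replies}}y_i\,\hat a,\qquad i=1,2,
$$
so that $\|Y_i\|\le n\sqrt\Theta$. Under $\mathbb P_0$, conditionally on the past,
$$
\mathbb E\exp\langle w,\hat a\rangle\le\exp\big(\|w\|^2/(2d')\big). \tag{3.2}
$$
Hence $x^TY_ix$ is sub-Gaussian with variance parameter $2\Theta$ for each unit $x\in\mathbb R^n$. A net argument gives (2.4) except with $\mathbb P_0$-probability $e^{-2n}$, and so except with true probability $e^{-n}$.

*Use of the second bound.* By (3.2), each factor of the product in (3.1) has conditional expectation at most one, for every value of $\xi_j$. The product therefore defines a measure of total mass at most one. Since
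$$
\sum y\cdot\nu=\langle Y_1,f_j\rangle+\langle Y_2,g_j\rangle,
$$
the conditional law of $\xi_j$ given the record, under this measure, is exactly $\mu_Y$.

Let $E$ be the span of the probes, including that of round $t$. Every reply is orthogonal to $E$, and $\sum\|a-\hat a\|^2=\mathcal O(n^{-1/2})$. So we need consider only records that satisfy (2.4) and
$$
\|\Pi_EY_i\|=\mathcal O(n^{3/4}\sqrt\Theta).
$$
For these records, Lemma 2.2(i) gives
$$
\sqrt N\,\|\Pi_E\mathbb Ef_j\|=\mathcal O(\sqrt n/L^3)=o(\sqrt\theta),\qquad \|\mathbb Ef_j\|=\mathcal O(\sqrt\Theta/n)=o(n^{-1/2}),
$$
and likewise for $g_j$.

Apply Lemma 2.2(ii), with $s=c\sqrt\theta$ and $c$ small, to $E$ and to the line through each $w$ in (i). We may discard the trace part of $\hat X$. As $\dim E\le k=o(\sqrt\theta)$, the test in Step 1 and (i) hold except with $\mu_Y$-probability $3ke^{-c\sqrt\theta}$.

Summing over the labels, the true probability of this failure is at most $3k\delta^{-6m}e^{-c\sqrt\theta}$. Here $m\ln(1/\delta)=\mathcal O(\sqrt n/L^3)=o(\sqrt\theta)$. A union bound over $t$ and $j$ completes the proof. □

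The geometric spacing of the eigenvalues now lets the player solve any Newton system with a few products, however badly its weights are scaled.

**Lemma 3.3.** *Outside an event of probability $2\exp(-n^{1/3})$, the following holds throughout the process. Whenever the player chooses a symmetric $W\succeq0$ and $r\in\mathbb S$, it can compute $(M+W)^{-1}r$ with error at most $n^3\delta\|r\|$ in $\mathcal O(L^4)$ rounds, provided that many rounds remain.*

*Proof.* Suppose the choice is made at the start of round $t$.

*Removing the known part.* Let $K$ be spanned by $I$, the directions, $f_1,\dots,f_t$ and $g_1,\dots,g_{t-1}$. Let $K^*$ be defined in the same way with each direction $a$ replaced by $Ub$, where $b$ is its partner. Then $K^*$ is $M$-invariant.

The player transports $\Lambda$ to $K$ by matching the Gram–Schmidt bases of the corresponding sublists of $\mathbf B$ and $\mathbf A$, and lets the result fix $I$. This gives a known operator $M_K$. By Lemma 3.1(ii), there is an orthogonal $V$ with $\|V-\mathrm{Id}\|=\mathcal O(n\delta)$ and $VK^*=K$ such that
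$$
M':=VMV^T=M_K\oplus M_\perp\quad\text{on }K\oplus K^\perp .
$$
Each of the $J$ eigenvalues of $M_\perp$ has a known multiplicity, which is at least $\sigma N$. Let $\tilde W\succeq0$ be the Schur complement of $(M_K\oplus0)+W$ on $K^\perp$. It is known to the player.

*Choosing a scale.* We denote spectral subspaces by braces. Let $\omega$ be the least eigenvalue of $M$ with
$$
\dim\{M_\perp\le\omega\}+\dim\{\tilde W\le\omega\}\ge\dim K^\perp .
$$
Consider the two pairs
$$
(E,Z)=\big(\{M_\perp\le\omega/4\},\{\tilde W>\omega/2\}\big),\qquad (E,Z)=\big(\{M_\perp\ge4\omega\},\{\tilde W\le\omega\}\big).
$$
If $E\ne0$, then $\omega/2$, respectively $2\omega$, is an eigenvalue. The choice of $\omega$ then gives $\dim Z\ge\dim E+\sigma N$. The player names these subspaces $Z$ in Lemma 3.2. We claim that
$$
\|\Pi_Zx\|\ge c\sigma^{3/2}\|x\|,\qquad x\in E. \tag{3.3}
$$

It suffices to prove this on $V^TE$. Let
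$$
G=\mathrm{span}\{e_t,\dots,e_k,f_{t+1},\dots,f_k\},\qquad \mathcal S=K^*+G=\mathrm{span}(I,\mathbf A).
$$
Both spaces are $M$-invariant. So $V^TE=E_1\oplus E_2$ with $E_1\subset\mathcal S$ and $E_2\subset\mathcal S^\perp$. Write $x=x_1+x_2$ accordingly.

By Remark 3.1, $E_2$ is conditionally uniform in $\mathcal S^\perp$. Also $Z'=Z\cap\mathcal S^\perp$ has dimension at least $\dim Z-2k\ge\dim E_2+\sigma N/2$. The singular values of a $q\times p$ standard Gaussian matrix lie in $[\sqrt q-\sqrt p-s,\sqrt q+\sqrt p+s]$ with probability at least $1-2e^{-s^2/2}$ [21]. Represent $E_2$ as the range of a Gaussian matrix, and apply this to the matrix and to its projection onto $Z'$. Except with probability $e^{-n}$, we obtain for all $x\in V^TE$
$$
\|\Pi_Zx\|\ge\|\Pi_{Z'}x_2\|\ge c\sigma\|x_2\| . \tag{3.4}
$$

By Lemma 3.1, projection off $K^*$ moves each $h\in G$ by $\mathcal O(n^{-1/4})\|h\|$. This projection commutes with $M$. Hence $x_1$ is the image of some $h\in G$ that has no component in one of the two extreme eigenspaces of $M$. By (2.3),
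$$
|\langle h,e_t\rangle|=|\langle h,f_{t+1}\rangle| .
$$
So $h$ has distance at least $\|h\|/\sqrt2$ from the span of the columns of $F$ belonging to the first $t$ links. Its coefficients on the links $j>t$ therefore have norm at least $c\|h\|$. Lemma 3.2 gives
$$
\|\Pi_Zh\|^2\ge(c\sigma-Ck/\sqrt n)\|h\|^2,
$$
and so $\|\Pi_Zx_1\|\ge c\sqrt\sigma\|x_1\|$. Since $\|\Pi_Zx_1\|\le\|\Pi_Zx\|+\|x_2\|$, this and (3.4) prove (3.3).

*A contraction.* On $K^\perp$ define the symmetric contractions
$$
O=(\omega-M_\perp)(\omega+M_\perp)^{-1},\qquad \Gamma=(\omega-\tilde W)(\omega+\tilde W)^{-1}.
$$
Taking the upper sign for the first pair $(E,Z)$ and the lower sign for the second, (3.3) gives
$$
\langle x,(2\mp(O+\Gamma))x\rangle\ge\tfrac23\big(\mathrm{dist}(x,E)^2+\|\Pi_Zx\|^2\big)\ge c\sigma^3\|x\|^2,\qquad x\in K^\perp. \tag{3.5}
$$
Let $\|x\|=1$, $y=Ox$, $x'=\Gamma y$ and $\tau=1-\|(x+x')/2\|^2$. The parallelogram law gives $1-\|x'\|^2\le2\tau$ and $\|x-x'\|^2\le4\tau$. Therefore
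$$
\langle x\pm y,(1\mp O)(x\pm y)\rangle\le2(1-\|y\|^2)\le4\tau,
$$
$$
\langle x'\pm y,(1\mp\Gamma)(x'\pm y)\rangle\le2(\|y\|^2-\|x'\|^2)\le4\tau .
$$
Replacing $x'$ by $x$ in the second line and using (3.5) gives $\sigma^3\|x\pm y\|^2\le C\tau$. One of the vectors $x\pm y$ has norm at least one. Hence
$$
\|(\mathrm{Id}+\Gamma O)/2\|\le1-c\sigma^3. \tag{3.6}
$$

*Solving the system.* Put $R_0=((M_K\oplus\omega)+W)^{-1}$. This operator is known, $\|R_0\|\le k$, and its compression to $K^\perp$ is $(\omega+\tilde W)^{-1}$. For $x=(M'+W)^{-1}r$ and $z=(\omega+M_\perp)\Pi_{K^\perp}x$, direct substitution gives
$$
x=R_0(r+Oz),\qquad z=2\omega\Pi_{K^\perp}R_0r+\Gamma Oz .
$$
Starting from zero, the player runs the Douglas–Rachford iteration [22]
$$
z\leftarrow\tfrac12\big(z+2\omega\Pi_{K^\perp}R_0r+\Gamma Oz\big).
$$
By Lemma 3.1(iii), each product with $O$ takes one round and has error $\mathcal O(n\delta)\|z\|$. The fixed point has norm at most $2k^2\|r\|$. By (3.6), after $\mathcal O(\sigma^{-3}\ln(1/\delta))=\mathcal O(L^4)$ rounds the error in $x$ is $\mathcal O(k^3L^3n\delta)\|r\|$. Replacing $M'$ by $M$ adds $\mathcal O(k^2n\delta)\|r\|$. The total is at most $n^3\delta\|r\|$. □

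## 4. Complexity analysis

Lemma 3.3 gives only approximate answers, and exact answers might leak information through their low-order digits. A small perturbation of $M$ removes this possibility.

Fix an orthonormal basis of the symmetric operators on $\mathbb S$. Let $\mathcal C$ be the cube in these coordinates with center $2n^{-3}\mathrm{Id}$ and half-side $n^{-5}$. Let $P$ be uniform in $\mathcal C$ and independent of everything else, and set
$$
H=M+P .
$$
Then $n^{-3}\mathrm{Id}\preceq P\preceq3n^{-3}\mathrm{Id}$, so the spectrum of $H$ lies in $[1/k,2k]$.

An *$\eta$-call* returns $Mr$, or $(M+W)^{-1}r$ for a chosen $W\succeq0$, with error at most $\eta\|r\|$. The error may depend arbitrarily on the past.

**Lemma 4.1.** *There is an absolute constant $C_1$ such that, with $\eta=n^{-C_1}$, every Newton-like method with $T\le n$ queries can be imitated by a procedure making at most $4T$ $\eta$-calls. For every fixed $(M,Q)$, the law of the procedure's output is within total variation distance $1/(2n)$ of that of the method run with exact answers on $(M+P,Q)$.*

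*Proof.* Fix $M$, $Q$ and the method's seed. Below, "poly" means at most $n^C$ with $C$ absolute.

*The form of an answer.* Before a query, $H$ is known on the span $\mathcal X$ of the earlier answers $\Delta$. Let $\Pi=\Pi_{\mathcal X^\perp}$. Choose, as a function of those answers, a consistent symmetric operator $\bar H$ with spectrum in $[1/k,2k]$. Then $D=H-\bar H$ satisfies $D=\Pi D\Pi$.

For the query $(B,R)$ put $G_H=(\mathrm{Id}-B+BH)^{-1}B$. If $B\succ0$, this equals $(H+W)^{-1}$ with $W=B^{-1}-\mathrm{Id}$. Otherwise it is a limit of such operators, uniformly over the operators $H$ under consideration. In both cases $\|G_H\|\le\|H^{-1}\|$.

Let $\bar\Delta$ solve the query for $\bar H$. If $\Pi\bar\Delta=0$, the answer is already known. Otherwise rescale $R$ so that $w_0=\Pi\bar\Delta$ is a unit vector. The answer is then equivalent to $y=D\Delta$, because
$$
\Delta=\bar\Delta-G_{\bar H}y,\qquad H\Delta=\bar H\Delta+y .
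$$
With $G'=\Pi G_{\bar H}\Pi$, the vector $y=y(H)$ satisfies
$$
y=D(w_0-G'y),\qquad y=D(\mathrm{Id}-G_HD)w_0 . \tag{4.1}
$$
On $\mathcal X^\perp$, the operator $\mathrm{Id}+DG'$ has inverse $\mathrm{Id}-DG_H$, and both have poly norm. The new vector
$$
w=w_0-G'y=(\mathrm{Id}+G'D)^{-1}w_0,
$$
by which $\mathcal X$ is enlarged, thus has norm between $1/\text{poly}$ and poly.

Apply the coarea formula to the first equation in (4.1), query by query. Given the answers so far, the law of $H$ on the affine space of consistent operators has density proportional to
$$
\mathbf 1_{M+\mathcal C}(H)\prod_i\big|\det\big(\mathrm{Id}+(H-\bar H_i)G_i'\big)\big| . \tag{4.2}
$$
By the bounds on the inverses, the logarithm of the product is poly-Lipschitz.

*The procedure.* It draws its own $P$. At each stage, let $\tilde H$ be the symmetric operator that is consistent with the answers given so far and has the same compression to $\mathcal X^\perp$ as $M+P$. One $\eta$-call for each new vector of an orthonormal basis of $\mathcal X$ determines $\tilde H-M$ to within $\text{poly}\cdot\eta$.

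Suppose $\tilde H\in M+\mathcal C$. Then the symmetric approximation of $\tilde H-M$ is positive semidefinite and can be added to $W$. Three more calls evaluate the second formula in (4.1) for $\tilde H$, to within $\text{poly}\cdot\eta$. The procedure projects the result onto $\mathcal X^\perp$ and adds a uniform vector from the ball of radius $\sqrt\eta$ in that space. It gives the corresponding answer to the method. If a step is undefined, it stops and outputs $0$.

*Comparison.* Up to total variation $\text{poly}\cdot\sqrt\eta$, the procedure uses $y(\tilde H)+\zeta$, where $\zeta$ is uniform in the ball and independent of the past. The operator $\tilde H$ then changes to $\Psi_\zeta(\tilde H)=\tilde H+E$. Here $E$ is the symmetric operator on $\mathcal X^\perp$ that has zero compression to the orthogonal complement of $w'=w-G'\zeta$ and satisfies
$$
Ew'=(\mathrm{Id}+DG')\zeta .
$$
By (4.1), the answer given is the exact answer for $\Psi_\zeta(\tilde H)$.

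On the convex set of consistent operators with spectrum in $[1/(2k),3k]$, both $E$ and its derivative with respect to $\tilde H$ are bounded by $\text{poly}\cdot\sqrt\eta$. So $\Psi_\zeta$ is injective there, and its Jacobian is within $\text{poly}\cdot\sqrt\eta$ of one.

It follows that $\Psi_\zeta$ changes the density (4.2) by a factor within $\text{poly}\cdot\sqrt\eta$ of one, except within distance $\text{poly}\cdot\sqrt\eta$ of the boundary of $M+\mathcal C$. Averaged over the exact earlier answers, this boundary layer has probability at most $\text{poly}\cdot\sqrt\eta$, because $P$ is uniform.

Thus each query increases by at most $\text{poly}\cdot\sqrt\eta$ the total variation distance between the joint law of $\tilde H$ and the imitated answers and the joint law of $H$ and the exact answers. Initially these laws agree. A large $C_1$ completes the proof. □

*Proof of Theorem 1.1.* Let $k$ be the largest power of two not exceeding $\min\{\sqrt\kappa/2,\sqrt n/L^5\}$. If $c$ is small, the assumption $T\ge1$ forces $n$ and $k$ to be large. The pair $(H,Q)=(M+P,f_1)$ satisfies (1.2) and $\|Q\|=1$.

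Take $C_0=C_1+4$. The player runs the procedure of Lemma 4.1 and serves its $\eta$-calls by Lemmas 3.1(iii) and 3.3. This takes $\mathcal O(TL^4)$ rounds, fewer than $k/2$ if $c$ is small. On the exceptional event of those lemmas we serve the calls exactly, so that Lemma 4.1 applies in all cases.

The player names the output $\hat X$ in Lemma 3.2. Except with probability $3\exp(-n^{1/3})$,
$$
|\langle\hat X,f_j\rangle|\le\|\hat X\|/\sqrt n\qquad\text{for all }j>k/2 .
$$
If $\|\hat X\|\le2\sqrt k$, Lemma 2.1 gives $\langle X_M-\hat X,f_j\rangle\ge1/17$ for these $j$. Since the $f_j$ are orthonormal,
$$
\|\hat X-X_M\|\ge\frac{\sqrt{k/2}}{17}\ge\frac{\|X_M\|}{17}. \tag{4.3}
$$
If $\|\hat X\|>2\sqrt k$, then (4.3) follows from the triangle inequality. By Lemma 4.1, the output of the method with exact answers also satisfies (4.3), with probability at least $1-1/n$.

Finally, adding the variational inequalities for $X^*$ and $X_M$ gives
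$$
\|X^*-X_M\|\le k\|P\|\,\|X_M\|\le\|X_M\|/n .
$$
Since $k$ is large, (4.3) implies $\|\hat X-X^*\|\ge\max\{1,\|X^*\|/20\}$. □

*Proof of Corollary 1.1.* The lower bound follows from Theorem 1.1. For the upper bound, note that $\|X^*\|\le\sqrt\kappa\|Q\|$. The accelerated projected gradient method [8] uses $\mathcal O(\sqrt\kappa\ln(n\kappa/\varepsilon))$ products with $H$.

Alternatively, apply the path-following method for convex quadratic objectives [6] with the barrier
$$
-\ln\det X-\ln\big(2\sqrt{n\kappa}\,\|Q\|-\mathrm{tr}\,X\big).
$$
Its parameter is $n+1$, and its center is a known multiple of $I$. Each Newton step takes $\mathcal O(1)$ queries. The objective varies by $(n\kappa)^{\mathcal O(1)}\|Q\|^2$ on the domain and is $\kappa^{-1/2}$-strongly convex. So $\mathcal O(\sqrt n\ln(n\kappa/\varepsilon))$ steps suffice. □

## 5. Conclusions

We have determined, up to logarithmic factors, how many Newton systems (1.3) are needed to solve the semidefinite system (1.1). In the worst case, a smoothing Newton-like method cannot improve by more than logarithmic factors on the better of the accelerated gradient and interior point methods. This remains true if it is randomized or converges quadratically near the solution.

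The result is an oracle bound. It does not cover methods that read the entries of $H$, use nonsymmetric weights $B$, or solve in one step systems in which $H$ occurs more than once. The proof also relies on the large supply of rank-two matrices, and we make no claim for scalar inequalities.
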